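# Repetition versus Coverage: Top-$K$ Rank Aggregation from a Heterogeneous Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies top-$K$ rank aggregation when each of $n$ items meets about $d$ random opponents and every observed pair is compared $L$ times. Under a single Bradley–Terry–Luce (BTL) model, Chen and Suh showed that only the product $dL$ matters. We determine how far this extends when the comparisons come from an arbitrary mixture of BTL models and the items are ranked by Borda score. For a fixed dynamic range and $K$ proportional to $n$, the minimax fraction of misranked items at separation $\Delta$ is
$$e^{-dL\Delta^2}+\frac{e^{-d\Delta^2}}{1+(d\Delta)^2},$$
up to constants in front and in the exponents. Repetition can therefore replace coverage until $L\asymp d$, and no further. Ranking most items correctly takes on the order of $n/\Delta$ distinct pairs, whereas counting wins takes $n/\Delta^2$. The upper bound is attained in polynomial time and extends, up to a logarithm, to every population of transitive voters. Exact recovery behaves differently: two voter types already make repetition useless, while one adaptive round restores the $n/\Delta$ scaling up to a logarithm.

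**Keywords:** Bradley–Terry–Luce mixtures, top-$K$ ranking, minimax limits, repeated comparisons, matrix completion

## 1. Introduction and Motivation

Comparison data have two costs: the number of distinct pairs and the number of judgments on each. Setting up a new pair is often far more expensive than collecting one more opinion on an existing pair. Chen and Suh (2015) kept these resources apart. They drew a random comparison graph of average degree $d\gtrsim\log n$ and compared each of its edges $L$ times. Under the BTL model, they proved that the top-$K$ set can be identified if and only if its separation from the other items is at least of order $\sqrt{\log n/(dL)}$. Thus $O(n\log n)$ distinct pairs resolve even a polynomially small gap, provided that they are repeated often enough.

That result assumes that all voters share one score vector, and Chen and Suh close by asking about mixtures of BTL models. There are two natural guesses. A mixture might retain enough structure for $dL$ to remain the only relevant quantity. Alternatively, a mixture with arbitrarily many components might be no better than an arbitrary matrix of win probabilities. Assessing an item would then amount to polling its opponents, and a gap $\Delta$ would call for $\Delta^{-2}$ of them.

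For ranking most items correctly, neither guess is right. We address two questions: (a) how many distinct pairs remain necessary when repetition is free? (b) does the answer change if no error is tolerated, or if pairs can be chosen adaptively?

### 1.1 Main Contributions

To begin with, we give matching upper and lower bounds on the minimax number of misranked items. Besides the familiar exponential term, the risk has a polynomial term that does not depend on $L$. It places the resolution limit of a sparse graph at $1/d$, the square of the error incurred by counting wins.

We then treat exact recovery, with and without adaptivity. The table lists the order of the separation for a fixed dynamic range, $n/4\le K\le n/2$ and $n^{\Omega(1)}\le d\le n^{2/5}$. Section 3 gives the wider range of each bound.

| Task | Sufficient for one BTL model | Necessary and sufficient for mixtures |
|---|---|---|
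| Small fraction of errors, random pairs | $\frac1{\sqrt{dL}}$ | $\frac1{\sqrt{dL}}+\frac1d$ |
| No errors, random pairs | $\sqrt{\frac{\log n}{dL}}$ | $\sqrt{\frac{\log n}{d}}$ |
| No errors, adaptive pairs | $\sqrt{\frac{\log n}{dL}}$ | $\sqrt{\frac{\log n}{dL}}+\frac{\log n}d$ |

Algorithmically, we attain these limits without learning the mixture, which need not be identifiable. The scheme predicts the unobserved win probabilities and then applies counting only to the prediction errors.

### 1.2 Prior Art

For a single BTL model, Chen, Fan, Ma and Wang (2019) showed that the spectral method and the regularized MLE each attain the Chen–Suh limit. Chen, Gao and Zhang (2022) found the sharp constants and the optimal exponent for partial recovery. Yang and Ma (2026) give entrywise guarantees on general graphs. All of these rely on a common score vector.

The closest work is that of Shah and Wainwright (2018), whose Borda-score target we adopt. They prove that counting wins is minimax optimal over all matrices of win probabilities. Their design redraws the graph at every repetition, so repetition and coverage grow together. On a fixed graph their guarantee requires $d\gtrsim\Delta^{-2}\log n$, and we know of no better one for general mixtures. Heckel et al. (2019) study the adaptive problem, counting comparisons rather than distinct pairs. A recent preprint (arXiv:2612.48333) studies score estimation from sparse tournaments over classes defined by moment bounds.

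Work on heterogeneous populations has had other aims. Oh and Shah (2014) learn the components under nondegeneracy conditions. Suh, Tan and Zhao (2017) treat two voter types, one of which reverses the other. Siththaranjan, Laidlaw and Hadfield-Menell (2024) show that fitting one BTL model to a heterogeneous population implicitly ranks by Borda score. Aiyer and Shao (2026) ask how often a *single user* must repeat a comparison for average utilities to be recoverable. In our setting every comparison comes from a fresh anonymous voter.

Our scheme builds on several known ideas.

- Foygel and Srebro (2011) proved fast rates, with logarithmic losses, for completing matrices of bounded max-norm.
- Hazan, Kale and Shalev-Shwartz (2012) exploited the logarithmic complexity of triangular matrices in online prediction.
- Christiano (2014) used the log-determinant, viewed as a Gaussian entropy, to remove logarithms from online matrix prediction.
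- Our update is iterative proportional fitting (Csiszár, 1975; Speed and Kiiveri, 1986).
- Our last step is the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976), with a Neyman-type allocation in the adaptive case.

What we add is their use for ranking, a row-wise completion bound with no logarithmic loss, and the matching lower bounds.

### 1.3 Organization and Notation

Section 2 describes the model, Section 3 states the limits, and Section 4 presents the scheme. Section 5 lists what remains open. The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Appendix C contains two auxiliary lemmas.

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\sigma(x)=1/(1+e^{-x})$. The Euclidean norm is $\|\cdot\|$, and $\mathsf{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line. They are universal in the upper bounds, and depend only on the dynamic range $\kappa$ in the lower bounds.

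## 2. Problem Setup

**Comparison Model and Assumptions.**

- *Population.* A voter has a score vector $w\in[1,\kappa]^n$ drawn from an arbitrary unknown distribution $\mu$. Item $i$ beats item $j$ with probability
$$M_{ij}=\mathbb E_{w\sim\mu}\Big[\frac{w_i}{w_i+w_j}\Big].$$
Let $\mathcal M_\kappa$ be the set of such matrices. Let $\mathcal M_\infty$ consist of the matrices $M_{ij}=\mathbb P\{i\text{ is ranked above }j\}$, $M_{ii}=\frac12$, arising from any random total order. Ordering items by independent exponential clocks of rates $w_i$ shows that $\mathcal M_\kappa\subset\mathcal M_\infty$.

- *Repeated Comparisons.* For $i<j$, the variables $Y_{ij}\sim\frac1L\mathrm{Binomial}(L,M_{ij})$ are independent. We set $Y_{ji}=1-Y_{ij}$ and $Y_{ii}=\frac12$.

- *Comparison Graph.* Unless stated otherwise, $Y_{ij}$ is observed on the edges of an independent Erdős–Rényi graph $\mathcal G\sim\mathcal G_{n,p}$, and $d:=np$. An *adaptive scheme with budget $d$* instead selects pairs one after another and sees $Y_{ij}$ for each. It may select at most $nd$ pairs in expectation.

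- *Scores and Separation.* The Borda score of item $i$ is $\tau_i=\frac1n\sum_jM_{ij}$. We call $M$ *$\Delta$-separated* if the $K$th largest score exceeds the $(K+1)$th by at least $\Delta$, and we write $S^*$ for the top-$K$ set. For a single BTL model,
$$\tau_i-\tau_k=\frac{w_i-w_k}{n}\sum_j\frac{w_j}{(w_i+w_j)(w_k+w_j)}.$$
Hence $S^*$ is then the set sought by Chen and Suh, and the two separation measures agree up to factors depending on $\kappa$.

**Performance Metric.** A scheme $\psi$ returns $K$ items. We consider the expected number of missed items, $\mathbb E|S^*\setminus\psi|$, and the probability of error, $P_{\rm e}=\mathbb P\{\psi\ne S^*\}$.

## 3. Minimax Ranking Limits

The upper bounds depend on the population only through
$$\gamma:=\min\{\sqrt\kappa,\ \log_2d\}.$$
In particular, they do not depend on the number of mixture components.

**Theorem 1 (Achievability).** *Let $2\le d\le n$, $1\le K<n$ and $1\le\kappa\le\infty$. There is a scheme, using $O(n^3d)$ arithmetic operations in expectation, such that for every $\Delta$-separated $M\in\mathcal M_\kappa$,*
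$$\mathbb E|S^*\setminus\psi|\le Cn\,e^{-cdL\Delta^2}+C\,\frac{\gamma^2n}{(d\Delta)^2}\,e^{-cd\Delta^2}.$$

Both terms are necessary.

**Theorem 2 (Minimax Lower Bound).** *Fix $1<\kappa<\infty$. Let $1\le K\le n/2$, $2\le d\le cn/\log n$ and $\Delta\le c$. For every scheme there is a $\Delta$-separated $M\in\mathcal M_\kappa$ with*
$$\mathbb E|S^*\setminus\psi|\ge cK\,e^{-CdL\Delta^2}+c\,\min\Big\{K,\frac n{(d\Delta)^2}\Big\}\,e^{-Cd\Delta^2}.$$
*The second term remains even if $M_{ij}$ is revealed exactly on every edge.*

For $K\asymp n$, these theorems give the formula in the abstract. In their common range, the fraction of misranked items can be made to vanish if and only if
$$dL\Delta^2\to\infty\qquad\text{and}\qquad d\Delta\to\infty.\tag{1}$$

Theorem 1 also gives $P_{\rm e}\to0$ once $\Delta\ge C\sqrt{\log n/d}$, a condition that makes no use of repetition. It cannot be improved.

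**Theorem 3 (Exact Recovery).** *Fix $1<\kappa<\infty$. Let $n$ be large, $1\le K\le n/2$ and $\log n\le d\le n^{2/5}$, and let $L$ be arbitrary.*

*(a) If $\Delta\le c\sqrt{\log n/d}$, every scheme has $P_{\rm e}\ge1/2$ on some $\Delta$-separated $M\in\mathcal M_\kappa$ that is an equal mixture of two BTL models.*

*(b) Replace $\mathcal G$ by any random graph that is independent of the data and has at most $nd$ edges in expectation. If $\Delta\le c/\sqrt d$, every scheme has $P_{\rm e}\ge1/3$ on some $\Delta$-separated $M\in\mathcal M_\kappa$.*

A second round of sampling removes this obstacle.

**Theorem 4 (Adaptive Sampling).**

*(a) In the setting of Theorem 1, a polynomial-time two-round scheme with budget $d$ has $P_{\rm e}\le Cn^{-2}$ whenever*
$$\Delta\ge C\Big(\sqrt{\frac{\log n}{dL}}+\frac{\log n+\gamma\sqrt{\log n}}d\Big).$$

*(b) In the setting of Theorem 3, suppose also that $K\ge n/4$. If*
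$$\Delta\le c\Big(\sqrt{\frac{\log n}{dL}}+\frac{\log d}d\Big),$$
*then every adaptive scheme with budget $d$, using any number of rounds, has $P_{\rm e}\ge1/2$ on some $\Delta$-separated $M\in\mathcal M_\kappa$.*

For fixed $\kappa$, the two parts match up to constants when $d\ge n^{\Omega(1)}$ or $L\le d/\log n$. We draw four consequences.

- **Repetition vs. Coverage.** By (1), the effective sample size per item is $d\min\{L,d\}$. Taking $d$ and $L$ to be large multiples of $1/\Delta$ keeps the total number of comparisons at the optimal order $n/\Delta^2$, while using only $O(n/\Delta)$ distinct pairs.

- **Transitive Voters Suffice.** With $\kappa=\infty$, Theorem 1 covers every distribution over rankings, including those with cyclic majorities. A small fraction of errors then requires only $d=O(\Delta^{-1}\log(2/\Delta))$.

- **$\ell_2$ Loss vs. $\ell_\infty$ Loss.** Under one BTL model, the two minimax errors agree up to a logarithm. For mixtures they can be quadratically apart. Our estimate satisfies $\frac1n\mathbb E\|\hat\tau-\tau\|^2\lesssim\frac1{dL}+\frac{\gamma^2}{d^2}$, which is optimal for fixed $\kappa$ (Appendix A.2). Theorem 3(a) nevertheless forces an $\ell_\infty$ error of order $\sqrt{\log n/d}$. Hence no refinement stage like that of Spectral MLE can spread the error evenly over the items.

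- **Passive Ranking vs. Active Ranking.** When repetition is free, exact recovery from any non-adaptive design needs $\Omega(n/\Delta^2)$ pairs in the range of Theorem 3. For fixed $\kappa$, two rounds need only $O(n\log n/\Delta)$.

## 4. Ranking Scheme: Completion Meets Counting

Counting estimates the mean of a row of $Y$ from $d$ of its entries. Its error is of order $1/\sqrt d$ even when $L=\infty$, because opponents differ from one another. Our first stage builds a prediction $\hat M$ whose squared error is about $1/L+\gamma^2/d$ on a typical row. The second stage counts only the residuals $Y-\hat M$, which divides this variance by $d$.

### 4.1 Algorithm: Completed Count

We first split the data. Keep each edge $\{i,j\}$ with probability $(1-e^{-p})/p$. For a kept edge, draw four independent $\mathrm{Poisson}(p/4)$ counts $N_{ij},N_{ji},N'_{ij},N'_{ji}$, conditioned on not all being zero. Set all other off-diagonal counts to zero, and draw the diagonal counts from $\mathrm{Poisson}(p/4)$ without conditioning. The resulting $2n^2$ counts are i.i.d. $\mathrm{Poisson}(p/4)$ and independent of $Y$. Moreover, $Y_{ij}$ is known wherever a count is positive.

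The first stage maintains a centered Gaussian law on $\mathbb R^{2n}$ with covariance $\Sigma$. Coordinate $i$ represents row $i$, and coordinate $n+j$ represents column $j$. Let $\rho_{ij}(\Sigma)$ be the correlation between these two coordinates, and put $\Gamma(\rho)=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$.

> **Algorithm 1: Completed Count.**
>
> **Initialize** $\Sigma=I_{2n}$, $\ell_1=\dots=\ell_n=0$ and $a=176(1/L+1/d)$. List each cell $(i,j)$ exactly $N_{ij}$ times and shuffle the list. Let $N$ be its length.
>
> **Completion.** For $t=1,\dots,N$, with $(i,j)$ the $t$th cell:
>
> 1. Let $\hat M^{(t)}$ be the matrix with entries $\frac12+2\gamma\rho_{kl}(\Sigma)$, $k,l\in[n]$, clipped to $[0,1]$.
> 2. With probability $\sigma(\ell_i)$, put $J=\{i,n+j\}$ and $B=\Sigma_{\cdot J}\Sigma_{JJ}^{-1}$, and update
> $$\Sigma\leftarrow\Sigma+B\Big[\Gamma\Big(\frac{Y_{ij}-1/2}{2\gamma}\Big)-\Sigma_{JJ}\Big]B^\top.$$
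> 3. Set $\ell_i\leftarrow\ell_i+(Y_{ij}-\hat M^{(t)}_{ij})^2-a$.
>
> Let $\hat M=\frac1N\sum_t\hat M^{(t)}$, or $\hat M\equiv\frac12$ if $N=0$.
>
> **Counting.** Compute
> $$\hat\tau_i=\frac1n\sum_j\hat M_{ij}+\frac4d\sum_jN'_{ij}\,(Y_{ij}-\hat M_{ij}).$$
>
> **Output** the $K$ items with the largest $\hat\tau_i$.

Step 2 replaces the marginal law of the coordinates in $J$ and keeps the conditional law of the others. In particular, $\Sigma$ stays positive definite. Each iteration costs $O(n^2)$ operations, and $\mathbb EN=nd/4$.

### 4.2 Completion: Row-wise Control of the Residuals

Write
$$R=Y-\hat M,\qquad r_i=\frac1n\sum_jR_{ij}^2.$$
A bound on the average of the $r_i$ would not yield the term $e^{-cdL\Delta^2}$, since the effect of the comparison noise might pile up in a few rows. The counters $\ell_i$ prevent this. A row that is already predicted to within the noise level rarely triggers an update, so it passes little noise to the other rows.

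**Theorem 5.** *Let $Y,M^\circ\in[0,1]^{n\times n}$ be fixed and let $\gamma\ge1$. Suppose that $M^\circ_{ij}=\frac12+\gamma\langle u_i,v_j\rangle$ for vectors of norm at most one in a Hilbert space. Suppose also that $\frac1n\sum_j(Y_{ij}-M^\circ_{ij})^2\le a/88$ for every $i$. If the completion stage is run with parameter $a$ on $N\ge1$ independent uniform cells, then*
$$\mathbb E\Big[\frac1n\sum_i(r_i-4a)_+\Big]\le\frac{164\,\gamma^2n}{N}.$$

### 4.3 Discussion

**The Two-Round Scheme.** Theorem 5 allows a small fraction of badly predicted rows. These rows cause the polynomial term in Theorem 1. They can be recognized from their residuals, and a second round can give them more opponents. After running the completion stage, put
$$\tilde r_i=\frac8d\sum_jN'_{ij}R_{ij}^2+\frac{24\log n}d,\qquad \nu=C_1\Big(\frac1L+\frac{\gamma^2+\log n}d\Big),\qquad m_i=\frac d4\Big(1+\frac{\tilde r_i}\nu\Big),$$
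where $C_1$ is a large universal constant. Draw independent counts $N''_{ij}\sim\mathrm{Poisson}(m_i/n)$ and select the pairs with a positive count. Rank the items by
$$\tilde\tau_i=\frac1n\sum_j\hat M_{ij}+\frac1{m_i}\sum_jN''_{ij}R_{ij}.$$

**Why the Limit Is $1/d$.** The following heuristic underlies Theorem 2. A population can carry $s$ independent hidden tastes, each of which moves win probabilities by about $1/\sqrt s$. Let these tastes affect only $sn/d$ items near the top-$K$ boundary. Each opponent meets about $s$ of these items, too few to pin down its own $s$ hidden coordinates. The tastes then act as noise that repetition cannot remove, leaving a score uncertainty of $1/\sqrt{sd}$. Equating this with $\Delta$ gives $sn/d=n/(d\Delta)^2$ unresolved items.

## 5. Conclusion

For heterogeneous populations, repeated comparisons substitute for distinct pairs up to $L\asymp d$ if a few errors are tolerated. For exact recovery from random pairs, they do not substitute at all in the minimax sense. One adaptive round restores most of the benefit.

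Some gaps remain. For $\mathcal M_\infty$, the polynomial terms in Theorems 1 and 2 differ by a factor $\log^2d$. For subpolynomial $d$ and large $L$, Theorem 4 leaves a gap between $\log d$ and $\log n$. The construction behind Theorem 2 uses many voter types, so the expected number of errors for a fixed number of types is not determined here. Finally, our scheme runs in polynomial time but not in nearly linear time.

## Appendix A. Performance Guarantees for Completed Count

### A.1 Proof of Theorem 5

Since $r_i\le1$, we may assume $a\le1$.

**A Gaussian target.** Let $\Sigma^*$ have unit diagonal, with off-diagonal entries equal to half the inner products among $u_1,\dots,u_n,v_1,\dots,v_n$. Then $\Sigma^*\succeq\frac12I$, so $P^*=\mathcal N(0,\Sigma^*)$ satisfies
$$\mathsf{KL}\big(P^*\,\|\,\mathcal N(0,I)\big)=-\tfrac12\log\det\Sigma^*\le n.\tag{2}$$

**One update.** Suppose the update in Step 2 is performed at cell $(i,j)$ and turns the law $P$ into $P^+$. Put
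$$\rho=\rho_{ij}(\Sigma),\qquad\rho^*=\frac{M^\circ_{ij}-1/2}{2\gamma},\qquad\rho^Y=\frac{Y_{ij}-1/2}{2\gamma}.$$
Note that $|\rho^*|,|\rho^Y|\le\frac14$. The $J$-marginals of $P^*$ and $P^+$ are $\mathcal N(0,\Gamma(\rho^*))$ and $\mathcal N(0,\Gamma(\rho^Y))$. Since $dP^+/dP=dP^+_J/dP_J$,
$$D:=\mathsf{KL}(P^*\|P)-\mathsf{KL}(P^*\|P^+)=\mathsf{KL}(P^*_J\|P_J)-\mathsf{KL}(P^*_J\|P^+_J).$$

A centered Gaussian pair with correlation $\rho$ has equal signs with probability $\frac12+\frac1\pi\arcsin\rho$. Pinsker's inequality therefore gives
$$\mathsf{KL}(P^*_J\|P_J)\ge\frac2{\pi^2}(\arcsin\rho-\arcsin\rho^*)^2\ge\frac15(\rho-\rho^*)^2.$$
Next put $x_\pm=(1\pm\rho^*)/(1\pm\rho^Y)$. Using $x-1-\log x\le(x-1)^2/x$, we get
$$\mathsf{KL}(P^*_J\|P^+_J)=\frac12\sum_\pm(x_\pm-1-\log x_\pm)\le2(\rho^Y-\rho^*)^2.$$

Let $g=Y_{ij}-\hat M^{(t)}_{ij}$ and $\xi=Y_{ij}-M^\circ_{ij}$. Clipping moves a prediction toward $M^\circ_{ij}$, so
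$$4\gamma^2(\rho-\rho^*)^2\ge(g-\xi)^2\ge g^2/2-\xi^2.$$
Also $4\gamma^2(\rho^Y-\rho^*)^2=\xi^2$. Hence
$$D\ge\frac{g^2-22\xi^2}{40\gamma^2}.\tag{3}$$

**A potential.** Define
$$\Lambda=80\gamma^2\,\mathsf{KL}(P^*\|P)+\sum_i\log(1+e^{\ell_i}).$$
Condition on the past and on the current cell $(i,j)$, and put $q=\sigma(\ell_i)$. By (3), the expected change of the first term is at most $q(44\xi^2-2g^2)$. Since $g^2,a\in[0,1]$, the second term changes by
$$\log\big(1+q(e^{g^2-a}-1)\big)\le q\big[(e^{g^2}-1)-(1-e^{-a})\big]\le q(2g^2-a/2).$$
The total is at most $q(44\xi^2-a/2)$. The factor $q$ does not depend on $j$, so the average over $j$ is nonpositive by hypothesis. Thus $\Lambda$ is a supermartingale. By (2), the final counters satisfy
$$\mathbb E\sum_i(\ell_i)_+\le81\gamma^2n.\tag{4}$$

**From counters to row errors.** Let $r_i^{(t)}=\frac1n\sum_j(Y_{ij}-\hat M^{(t)}_{ij})^2$, and let $X$ be the increment of $\ell_i$ at time $t$. Row $i$ is drawn with probability $1/n$. Since $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$,
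$$\mathbb E[e^{-X}\mid\text{past}]\le1+\frac{e^a(1-r_i^{(t)}/2)-1}n\le\exp\Big(\frac{4a-r_i^{(t)}}{2n}\Big).$$
Hence $Z_i=\frac1{2n}\sum_t(r_i^{(t)}-4a)-\ell_i$ satisfies $\mathbb E(Z_i)_+\le\mathbb Ee^{Z_i}\le1$. By convexity, $r_i\le\frac1N\sum_tr_i^{(t)}$, and so
$$\frac N{2n}(r_i-4a)_+\le(\ell_i)_++(Z_i)_+.$$
Summing over $i$ and using (4) proves the theorem. ∎

### A.2 Proof of Theorem 1

We first verify the structural hypothesis of Theorem 5.

**Lemma 6.** *For each $M\in\mathcal M_\kappa$ there is a matrix $M^\circ\in[0,1]^{n\times n}$ with $M^\circ_{ij}=\frac12+\gamma\langle u_i,v_j\rangle$ and $\|u_i\|,\|v_j\|\le1$, such that $\frac1n\sum_j(M_{ij}-M^\circ_{ij})^2\le1/d$ for every $i$.*

*Proof.* Suppose first that $\gamma=\sqrt\kappa$. Then $M_{ij}$ is the inner product of $w_ie^{-tw_i}$ and $e^{-tw_j}$ in $L^2(\mu\otimes dt)$, where $t\in(0,\infty)$. Their squared norms are at most $\kappa/2$ and $1/2$. Append the coordinate $-1/\sqrt2$ to the first and $1/\sqrt2$ to the second. The inner product becomes $M_{ij}-\frac12$, and the norms are at most $\sqrt\kappa$ and $1$. So $M^\circ=M$ works.

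Now suppose that $\gamma=\log_2d$, and regard $M$ as an element of $\mathcal M_\infty$. We use the classical dyadic factorization. Consider a single ranking and put $h=\lceil\log_2d\rceil\le2\gamma$. Cut the ranking into $2^h$ consecutive groups of size at most $\lceil n/2^h\rceil$. Label the groups by binary strings of length $h$, with larger labels for better groups. Let $M^\circ_{ij}$ be $1$, $0$ or $\frac12$ according to whether the label of $i$ is larger than, smaller than or equal to that of $j$. In each row, this alters at most $n/d$ entries of the ranking's own matrix.

Index coordinates by binary strings. Let $u_i$ be supported on the $h$ nonempty prefixes of the label of $i$, with value $h^{-1/2}$ if the prefix ends in 1 and $-h^{-1/2}$ otherwise. Let $v_j$ equal $h^{-1/2}$ on each string obtained by flipping the last bit of a nonempty prefix of the label of $j$. The two supports meet only at the first bit where the labels differ. Hence $M^\circ_{ij}=\frac12+\frac h2\langle u_i,v_j\rangle$, and we may shrink $u_i$ to replace $h/2$ by $\gamma$.

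For a random ranking, concatenate these vectors, weighted by the square roots of the probabilities. The row bound follows from Jensen's inequality. ∎

**Residuals.** Let $G$ be an independent standard Gaussian. Hoeffding's lemma gives
$$\mathbb Ee^{L(Y_{ij}-M_{ij})^2}=\mathbb Ee^{\sqrt{2L}\,G\,(Y_{ij}-M_{ij})}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
The entries of a row are independent. By Markov's inequality, outside an event of probability $ne^{-n/2}$, every row has $\frac1n\sum_j(Y_{ij}-M_{ij})^2\le1/L$. In that case Lemma 6 gives
$$\frac1n\sum_j(Y_{ij}-M^\circ_{ij})^2\le\frac2L+\frac2d=\frac a{88}.$$

Given $Y$ and $N$, the listed cells are independent and uniform, so Theorem 5 applies. We may replace its bound by $328\gamma^2n/(N+1)$, which also covers $N=0$. For the Poisson variable $N$ we have $\mathbb E\frac1{N+1}\le\frac4{nd}$. Also $ne^{-n/2}\le C/d$. Since $4a=704(1/L+1/d)$, the quantities $x_i:=(r_i-704/L)_+\in[0,1]$ satisfy
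$$\mathbb E\Big[\frac1n\sum_ix_i\Big]\le\frac{C\gamma^2}d.\tag{5}$$

**Ranking errors.** Match each missed item with a wrongly included one. In each matched pair, at least one score is misestimated by $\Delta/2$ or more. Thus
$$|S^*\setminus\psi|\le\#\{i:|\hat\tau_i-\tau_i|\ge\Delta/2\}.\tag{6}$$
Let $\bar Y_i=\frac1n\sum_jY_{ij}$. Hoeffding's inequality gives
$$\mathbb P\{|\bar Y_i-\tau_i|\ge\Delta/4\}\le2e^{-nL\Delta^2/8}.\tag{7}$$
The counts $N'$ are independent of $(Y,\hat M)$. By Lemma 8 of Appendix C with $m=d/4$,
$$\mathbb P\{|\hat\tau_i-\bar Y_i|\ge\Delta/4\mid Y,\hat M\}\le2\exp\Big(-\frac{cd\Delta^2}{\max\{1/L,\Delta,x_i\}}\Big)\le2\big(e^{-cdL\Delta^2}+e^{-cd\Delta}+e^{-cd\Delta^2/x_i}\big).$$
Since $\Delta,x_i\le1$ and $e^{-z}\le\min\{z^{-1},z^{-2}\}$ for $z>0$,
$$e^{-cd\Delta}\le\frac{4\,e^{-cd\Delta^2/2}}{(cd\Delta)^2},\qquad e^{-cd\Delta^2/x_i}\le\frac{2x_i\,e^{-cd\Delta^2/2}}{cd\Delta^2}.$$
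Summing over $i$ and applying (5)–(7) proves Theorem 1. ∎

**Mean squared error.** Lemma 8 also gives $\mathbb E(\hat\tau_i-\tau_i)^2\le\frac4d\mathbb Er_i+\frac1{4nL}$. With (5), this is the $\ell_2$ bound quoted in Section 3. Conversely, (6) holds for any score estimate and implies $|S^*\setminus\psi|\le4\|\hat\tau-\tau\|^2/\Delta^2$. Theorem 2 with $K=\lfloor n/2\rfloor$ and $\Delta=c\max\{1/\sqrt{dL},1/d\}$ then gives the matching lower bound.

### A.3 Proof of Theorem 4(a)

The first round uses at most $nd/2$ pairs in expectation. We have $\mathbb E\tilde r_i=2\mathbb Er_i+24(\log n)/d$. By (5), $\frac1n\sum_i\mathbb E\tilde r_i\le\nu$ when $C_1$ is large. The second round therefore uses at most $\mathbb E\sum_im_i\le nd/2$ pairs in expectation.

Given $(Y,\hat M)$,
$$\mathbb E\exp\Big(-\sum_jN'_{ij}R_{ij}^2\Big)=\exp\Big(-\frac p4\sum_j(1-e^{-R_{ij}^2})\Big)\le e^{-dr_i/8}.$$
By Markov's inequality, $r_i\le\tilde r_i$ with probability at least $1-n^{-3}$. On this event $r_i/m_i\le4\nu/d$, and we always have $m_i\ge d/4$. Conditionally on $Y$ and the first round, Lemma 8 gives
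$$\mathbb P\{|\tilde\tau_i-\bar Y_i|\ge\Delta/4\}\le2\exp\Big(-\frac{cd\Delta^2}{\nu+\Delta}\Big).$$
Under the assumed bound on $\Delta$, both this probability and (7) are at most $2n^{-3}$. A union bound and (6) finish the proof. ∎

## Appendix B. Proofs of the Minimax Lower Bounds

### B.1 Embedding a Matrix in a Population

Split the items into a group $A$ of clear winners, a group $U$ of contenders and a group $V$ of clear losers. We always have $|V|\ge n/4$. Call $W\in\mathbb R^{U\times V}$ *admissible* if it lies in the convex hull of the matrices $xy^\top$ with $x\in\{\pm1\}^U$ and $y\in\{\pm1\}^V$.

Part (b) of the next lemma is a bipartite analogue of the square-root margins in Alon's (2002) realization of tournaments by voters.

**Lemma 7.** *There are $\alpha,\beta\in(0,1)$, depending only on $\kappa$ and with $[\alpha-\beta,\alpha+\beta]\subset(0,1)$, for which the following holds.*

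*(a) For each admissible $W$ there is $M\in\mathcal M_\kappa$ with $M_{ij}=\alpha+\beta W_{ij}$ on $U\times V$, whose win probabilities for all other pairs do not depend on $W$. Its Borda scores place $A$ above $U$ and $U$ above $V$, and*
$$\tau_i-\tau_{i'}=\frac\beta n\sum_{j\in V}(W_{ij}-W_{i'j}),\qquad i,i'\in U.\tag{8}$$
*If $W=xy^\top$ for sign vectors $x,y$, then $M$ is an equal mixture of two BTL models.*

*(b) If $W_{ij}=v_j(f(i))$ for a map $f:U\to[s]$ and vectors $v_j\in\mathbb R^s$ with $\|v_j\|\le\frac12$, then $W$ is admissible.*

*Proof.* (a) Put $h=\frac18\log\kappa$. Given $x$ and $y$, assign the log-score $8h$ to items in $A$, $5h+hx_i$ to $i\in U$, and $h+hy_j$ to $j\in V$. Mix this voter equally with the voter built from $(-x,-y)$.

Within each group, all win probabilities are $\frac12$. Those involving $A$ do not depend on $(x,y)$. For $i\in U$ and $j\in V$, the win probability is $\sigma(4h)$ if $x_i=y_j$, and $\frac12[\sigma(2h)+\sigma(6h)]$ otherwise. This has the form $\alpha+\beta x_iy_j$, and $\beta>0$ because $\sigma$ is strictly concave on $(0,\infty)$.

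Convex combinations give every admissible $W$. Each voter scores $A$ above $U$ and $U$ above $V$, so the Borda scores are ordered in the same way. Identity (8) is immediate.

(b) Let $\varepsilon$ be uniform on $\{\pm1\}^s$. The set $\{\mathbb E[\varepsilon\,\phi(\varepsilon)]:|\phi|\le1\}$ is compact and convex. Its support function is $z\mapsto\mathbb E|\langle z,\varepsilon\rangle|$. By Hölder's inequality and $\mathbb E\langle z,\varepsilon\rangle^4\le3\|z\|^4$, this is at least $\|z\|/\sqrt3$. The set therefore contains each $v_j$, say $v_j=\mathbb E[\varepsilon\,\phi_j(\varepsilon)]$. Take $x_i=\varepsilon_{f(i)}$, and let $y_j$ be a random sign with conditional mean $\phi_j(\varepsilon)$. Then $\mathbb E[x_iy_j]=W_{ij}$. ∎

### B.2 Proof of Theorem 2

It suffices to prove the two terms separately. Put $\delta=4\Delta/\beta$, which is at most $\frac12$ when $c$ is small.

Let $U$ consist of $k\le\lceil K/4\rceil$ pairs of items, and let $|A|=K-k$. Independently in each pair, give one random member the label $b_i=1$ and the other the label $b_i=-1$. We will define a random admissible $W$ depending on $b$. Let $\mathcal B$ be the event that the resulting $M$ fails to be $\Delta$-separated with top set $S_b=A\cup\{i:b_i=1\}$.

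Fix one member $i$ of each pair, and guess $b_i=1$ exactly when $i\in\psi$. A wrong guess puts $i$ in the symmetric difference of $S_b$ and $\psi$, which has size $2|S_b\setminus\psi|$. So if every test of a single label errs with probability at least $\epsilon$, then
$$\sup_M\mathbb E|S^*\setminus\psi|\ge\frac k2\big(\epsilon-\mathbb P(\mathcal B)\big),\tag{9}$$
where the supremum is over $\Delta$-separated $M\in\mathcal M_\kappa$.

We bound $\epsilon$ through the Hellinger affinity $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$. It multiplies over independent components and cannot decrease when the data are processed. A test between two equally likely laws errs with probability at least $\mathrm{aff}^2/4$. When testing the pair $\{i,i'\}$, we reveal all other labels.

**The first term.** Take $k=\lceil K/4\rceil$ and $W_{ij}=\delta b_i$. By (8), $\mathcal B$ is empty. Swapping the labels of $i$ and $i'$ affects only their edges to $V$. Each such edge contributes an affinity of at least $e^{-CL\delta^2}$, and there are at most $2d$ of them in expectation. Jensen's inequality over $\mathcal G$ gives $\epsilon\ge\frac14e^{-CdL\delta^2}$. Now (9) yields the first term.

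**The second term: construction.** Put
$$s=\max\Big\{2,\Big\lceil\frac1{d\Delta^2}\Big\rceil\Big\},\qquad k=\min\Big\{\Big\lceil\frac K4\Big\rceil,\Big\lfloor\frac s{2p}\Big\rfloor\Big\}.$$
Then
$$1\le sd\Delta^2\le1+2d\Delta^2,\qquad2kp\le s,\qquad k\ge\frac14\min\Big\{K,\frac n{(d\Delta)^2}\Big\}.\tag{10}$$
Let $f_1,f_2,\dots:U\to[s]$ be independent uniformly random maps. For $j\in V$, $t\ge1$ and $q\in[s]$, let $z_{j,t,q}$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. Define
$$W_{ij}=\delta b_i+\frac1{4\sqrt s}\sum_{t\ge1}\frac{z_{j,t,f_t(i)}}{t(t+1)}.$$
This is a convex combination of $2\delta\,b\mathbf 1^\top$, with weight $\frac12$, and the matrices $\big(z_{j,t,f_t(i)}/(2\sqrt s)\big)_{i,j}$, with weights $\frac1{2t(t+1)}$. The latter are admissible by Lemma 7(b), so $W$ is admissible.

Fix $i$ and the maps. The terms $W_{ij}-\delta b_i$, $j\in V$, are independent, centered and bounded by $1/(4\sqrt s)$. If their sum has absolute value at most $\delta|V|/2$ for every $i$, then (8) gives a separation of at least $\beta\delta/4=\Delta$. By Hoeffding's inequality,
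$$\mathbb P(\mathcal B)\le2n\,e^{-2s\delta^2|V|}\le2n\,e^{-8sn\Delta^2}.\tag{11}$$

**The second term: testing.** Reveal $\mathcal G$, the maps $f=(f_t)$, and the exact values of $W$ on the edges. The comparisons can be simulated from this information for any $L$. Given $\mathcal G$, $f$ and $b$, the columns of $W$ are independent. Let $\mathrm{aff}_j$ be the affinity between the two laws of the observed part of column $j$.

Let $U_j$ be the set of neighbors of $j$ in $U$. For $l\in U_j$, let $T_{lj}$ be the first $t$ with $f_t(l)\notin f_t(U_j\setminus\{l\})$. For this $t$, the variable $z_{j,t,f_t(l)}$ enters exactly one observed entry, namely $W_{lj}$. Flipping $b_l$ therefore has the same effect on the observed column as translating this variable by $\pm8\delta\sqrt s\,t(t+1)$. If both $i$ and $i'$ lie in $U_j$, their two variables are distinct.

The square root of the density of $z$ is $\varphi(z)=\cos(\pi z/2)\mathbf 1\{|z|\le1\}$. The affinity between this density and its translate by $u$ equals
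$$1-\tfrac12\|\varphi-\varphi(\cdot-u)\|_{L^2}^2\ge1-\tfrac12u^2\|\varphi'\|_{L^2}^2=1-\pi^2u^2/8.$$
Consequently,
$$1-\mathrm{aff}_j\le Cs\delta^2\sum_{l\in\{i,i'\}\cap U_j}T_{lj}^4.\tag{12}$$

Condition on $l\in U_j$, and put $r=|U_j|-1\sim\mathrm{Binomial}(2k-1,p)$. Given $U_j$, the variable $T_{lj}$ is geometric with success probability $(1-1/s)^r$. For $s\ge2$ we have $(1-1/s)^{-4}\le1+30/s$. Hence, by (10),
$$\mathbb E[T_{lj}^4\mid l\in U_j]\le24\,\mathbb E(1-1/s)^{-4r}\le24e^{60kp/s}\le24e^{30}.$$

Put $\eta(f)=1-\mathbb E[\mathrm{aff}_j\mid f]$, which is the same for all $j$. By (12), $\mathbb E\eta(f)\le Cps\delta^2$. Also $\eta(f)\le2p\le\frac12$, because $\mathrm{aff}_j=1$ unless $j$ is adjacent to $i$ or $i'$. The sets $U_j$ are independent, so
$$\mathbb E\prod_{j\in V}\mathrm{aff}_j=\mathbb E(1-\eta(f))^{|V|}\ge\mathbb Ee^{-2n\eta(f)}\ge e^{-Csd\delta^2}.$$
One more application of Jensen's inequality gives $\epsilon\ge\frac14e^{-Csd\Delta^2}$.

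Since $sd\Delta^2\ge1$ and $n/d\ge(\log n)/c$, the bound (11) is at most half of this value when $c$ is small. Substituting into (9) and using (10) gives the second term. ∎

### B.3 Proof of Theorem 3

The separated classes grow as $\Delta$ decreases, so in each part we may assume that $\Delta$ equals its upper bound. We take $|A|=K-1$ and reveal $W$ on all edges.

(a) Let $|U|=m=\lceil n^{1/20}\rceil$ and $\delta=4\Delta/\beta\le\frac12$. Choose $I$ uniformly from $U$. Set $x_I=1$ and $x_i=-1$ for $i\ne I$. Let the $y_j$ be i.i.d. signs with mean $\delta$, and take $W=xy^\top$. By Lemma 7(a), this is an equal mixture of two BTL models.

Since $n\delta^2\to\infty$, we have $\sum_jy_j\ge\delta|V|/2$ with probability $1-o(1)$. By (8), the matrix is then $\Delta$-separated with top set $A\cup\{I\}$.

The probability that two contenders share a neighbor is at most $m^2d^2/n=o(1)$. By the Chernoff bound, some contender has degree above $3d$ with probability at most $me^{-d}=o(1)$. Fix a graph in which neither happens. The revealed entries are then independent signs, with mean $\delta$ on the edges of $I$ and mean $-\delta$ elsewhere.

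A sign of mean $\delta$ has divergence $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ from a sign of mean $-\delta$. Comparing with the law in which all means are $-\delta$ bounds the mutual information between $I$ and the data by $12d\delta^2$. By Fano's inequality, $I$ is identified with probability at most
$$\frac{12d\delta^2+\log2}{\log m}\le\frac14$$
for small $c$ and large $n$. This proves (a).

(b) Let $U$ consist of the two items of smallest expected degree. Their expected degrees sum to at most $4d$. Give them random opposite labels $b_i=\pm1$, and put $\delta=16\Delta/\beta$. Let $W_{ij}=\zeta_{ij}/4$, where the $\zeta_{ij}$ are independent signs with mean $\delta b_i$.

This matrix is admissible by Lemma 7(b). By (8) and Hoeffding's inequality, with probability $1-o(1)$ it is $\Delta$-separated with top set $A\cup\{i:b_i=1\}$. The two laws of the graph and the revealed signs have divergence at most $16d\delta^2$. For small $c$, Pinsker's inequality shows that every test errs with probability at least $2/5$. This proves (b). ∎

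### B.4 Proof of Theorem 4(b)

Suppose a scheme succeeds with probability at least $1/2$ on every $\Delta$-separated matrix. Stop it after $B=10nd$ pairs. By Markov's inequality, it still succeeds with probability at least $2/5$ on each such matrix. It suffices to derive a contradiction at $\Delta=c\sqrt{\log n/(dL)}$ and at $\Delta=c(\log d)/d$.

In both cases we mark a uniformly random set of $k$ contenders and take $|A|=K-k$. Pairs outside $U\times V$ will carry no information about the marks.

**The first value.** Take $k=\lfloor n/16\rfloor$, $|U|=4k$ and $\delta=4\Delta/\beta$. Let $W_{ij}=\delta$ if $i$ is marked, and $W_{ij}=0$ otherwise. This matrix is admissible, and the marked contenders lead the others by at least $\Delta$.

Each contender $i$ supplies an i.i.d. stream of observations $Y_{ij}$, $j\in V$. The divergence between the unmarked and marked laws is at most $CL\delta^2$. For small $c$, Lemma 9 of Appendix C bounds the success probability by $1/10$, a contradiction.

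**The second value.** Take $k=\lfloor d^{1/4}\rfloor$, $|U|=\lfloor n/4\rfloor$ and $\eta=64\Delta/\beta$. Split $V$ into $Q=\lceil d^2\rceil$ blocks, each of size at least $|V|/(2Q)$. For marked $i$, draw independent $\zeta_{iq}\sim\mathrm{Bernoulli}(\eta)$ for $q\in[Q]$. For unmarked $i$, put $\zeta_{iq}=0$. Set $W_{ij}=\zeta_{iq}/4$ for $j$ in block $q$. The formula $\alpha+\beta W_{ij}$ defines valid win probabilities whether or not $W$ is admissible.

For large $n$ we have $k\eta\le d^{-1/2}$. The probability that some block $q$ has $\sum_i\zeta_{iq}\ge5$ is thus at most $Q(k\eta)^5=o(1)$. Otherwise every column of $W$ has norm at most $\frac12$, and $W$ is admissible by Lemma 7(b).

With probability at least $1-ke^{-\eta Q/8}=1-o(1)$, every marked $i$ has $\sum_q\zeta_{iq}\ge\eta Q/2$. By (8), the separation is then at least $\beta\eta/64=\Delta$. The stopped scheme therefore finds the marked set with probability at least $2/5-o(1)$.

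Now reveal $\zeta_{iq}$ whenever the scheme selects a pair joining $i$ to block $q$. Each contender again supplies an i.i.d. stream, and each selection consumes at most one new sample. The divergence $\mathsf{KL}(\text{unmarked}\,\|\,\text{marked})$ is $-\log(1-\eta)\le2\eta$. For small $c$ we have $2B\eta\le|U|(\log k)/128$. Lemma 9 bounds the success probability by $1/10$, a contradiction. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is Bernstein's inequality for Poisson sampling.

**Lemma 8.** *Let $R_1,\dots,R_n\in[-1,1]$ and $r=\frac1n\sum_jR_j^2$. Let $N_j\sim\mathrm{Poisson}(m/n)$ be independent. Then $X=\frac1m\sum_jN_jR_j$ has mean $\frac1n\sum_jR_j$ and variance $r/m$, and*
$$\mathbb P\{|X-\mathbb EX|\ge t\}\le2\exp\Big(-\frac{mt^2}{2r+t}\Big).$$

*Proof.* The logarithmic moment generating function of $m(X-\mathbb EX)$ is $\frac mn\sum_j(e^{\theta R_j}-1-\theta R_j)\le mr(e^{|\theta|}-1-|\theta|)$. The usual Chernoff argument gives the bound. ∎

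The second lemma concerns adaptive search. Bounds of this type appear in Kalyanakrishnan et al. (2012) and Malloy and Nowak (2014). We prove the form we need by a product argument in the style of Nisan, Rudich and Saks (1999).

**Lemma 9.** *Consider $m$ independent i.i.d. streams over a finite alphabet. A uniformly random set of $k\le m/4$ streams is marked. Marked streams have law $P_1$ and the others have law $P_0$. Suppose that $k$ exceeds a universal constant and that $B\,\mathsf{KL}(P_0\|P_1)\le m(\log k)/128$. Then an adaptive procedure drawing at most $B$ samples identifies the marked set with probability at most $1/10$.*

*Proof.* Instead, mark each stream independently with probability $\lambda=k/m$. The number of marks has mode $k$ and variance at most $k$. By Chebyshev's inequality, it equals $k$ with probability at least $1/(7\sqrt k)$. It therefore suffices to bound the success probability under independent marks by $\exp(-2^{-11}\sqrt k)$. Put
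$$N_0=\frac{8B}m,\qquad\epsilon=\frac{2^{-8}\lambda}{\sqrt k},\qquad\theta=\frac\epsilon{N_0}.$$

Consider a procedure that classifies one stream using $N$ samples. We claim that if $\mathbb P\{N\le N_0\}\ge\frac12$, then it errs with probability at least $\epsilon$. Since $\lambda\le\frac14$, we have $P_0\{N\le N_0\}\ge\frac14$. If the procedure answers "marked" with $P_0$-probability at least $\frac18$, the claim holds. Otherwise, the event $F=\{N\le N_0,\ \text{answer "unmarked"}\}$ has $P_0(F)\ge\frac18$. Data processing gives
$$\tfrac18\log\frac1{P_1(F)}-\log2\le N_0\,\mathsf{KL}(P_0\|P_1)\le\tfrac1{16}\log k.$$
So $\lambda P_1(F)\ge\epsilon$, which proves the claim. It follows that every one-stream procedure satisfies
$$\mathbb E\big[\mathbf 1\{\text{correct}\}\,e^{-\theta N}\big]\le\max\Big\{1-\epsilon,\frac{1+e^{-\epsilon}}2\Big\}\le1-\frac\epsilon4.$$

For a one-stream history $H$, let $\Phi(H)$ be the supremum of this discounted success probability over all continuations, conditional on $H$ and discounting only future samples. Then $\Phi(H)$ is at least the posterior probability of either answer. Also $\Phi(H)\ge e^{-\theta}\mathbb E[\Phi(H')\mid H]$, where $H'$ contains one more sample.

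With $m$ streams, the posterior is a product under any sampling rule. Hence $e^{-\theta t}\prod_i\Phi(H_i)$ is a supermartingale in the total number $t$ of samples. When the procedure stops, its conditional probability of success is at most $\prod_i\Phi(H_i)$. Optional stopping now bounds the success probability by
$$e^{\theta B}(1-\epsilon/4)^m\le e^{-m\epsilon/8}=\exp(-2^{-11}\sqrt k).\qquad∎$$
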